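# Near-Linear Scaling for Metropolis-Hastings on Deep Energy Based Models in Discrete Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

On product targets, locally balanced proposals (LBP) flip order $N^{2/3}$ of $N$ binary variables per gradient evaluation. Much less is known for deep energy based models, the targets for which such samplers are most needed. In this paper, we construct an exact Metropolis-Hastings (M-H) sampler for neural network energies of any fixed depth, with bounded spectral norms and analytic activations. One step uses $O(\log N)$ passes through the network. If the hidden units are stable under input dropout and the backpropagated signals are at most polylogarithmic, the step is accepted with probability $1-o(1)$ and flips $N/\mathrm{polylog}(N)$ sites. Moreover, for every bounded observable, its Dirichlet form is at least that of a full Gibbs sweep divided by $\mathrm{polylog}(N)$, up to a polynomially small error. No assumption on phase transitions is needed. We verify the hypotheses for dense Gaussian networks, at every temperature when the activations are bounded.

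## 1 Introduction

Markov chain Monte Carlo is the standard tool for sampling from an energy based model (EBM), and most of its algorithms are instances of Metropolis-Hastings (Metropolis et al., 1953; Hastings, 1970). When the energy is a deep network, the cost is dominated by passes through the network. The efficiency of a sampler therefore depends on how far it moves per pass.

In discrete spaces, the Gibbs sampler spends a pass on a single site. Zanella (2020) introduced locally balanced proposals, Grathwohl et al. (2021) computed their weights by backpropagation, and Sun et al. (2021) let them flip many sites at once. Sun, Dai and Schuurmans (2022) showed that on product targets the best number of flips is of order $N^{2/3}$. They asked for a theory beyond product targets, and for a discrete counterpart of Hamiltonian Monte Carlo (HMC).

In continuous spaces, HMC lowers the cost of a sample from $N^{1/3}$ gradients to $N^{1/4}$ (Roberts and Rosenthal, 1998; Beskos et al., 2013). It does so by integrating a smooth trajectory accurately. A flip cannot be made small, so this mechanism has no direct discrete version. Nor can one update non-interacting sites together, because in a dense network all sites interact.

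In this work, we show that the polynomial loss can be removed altogether for stable networks. Our *layerwise auxiliary proposal* (LAP) has scale $N/\mathrm{polylog}(N)$, which is optimal up to logarithms. For layers of size $N\times N$, it makes the progress of a Gibbs sweep in $N^2\,\mathrm{polylog}(N)$ operations, nearly the time needed to read the weights. A direct Gibbs sweep takes order $N^3$ operations, and a sampler of scale $N^{2/3}$ takes order $N^{7/3}$.

The method is a randomized backward pass that turns the network into an Ising model. At each layer, a Gaussian auxiliary vector decouples the nonlinear parts of the units. Each nonlinearity is then written as a mixture in which the unit is usually silent and is occasionally observed with high precision. Since these observations are rare, they say little about any one site, and the sites remain free to move.

## 2 Background

**Metropolis-Hastings with Auxiliary Variables.** Given a state $x$, draw a variable $\Xi$ with density $q(\Xi\mid x)$. Then apply an M-H step for the posterior $\mu(y)\propto\pi(y)q(\Xi\mid y)$. The resulting kernel is reversible for the target $\pi$. We look for a $\Xi$ whose posterior is almost a product distribution.

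**Gibbs Sampler.** Write $x^i$ for $x$ with site $i$ flipped. The Gibbs kernel $G$ picks a uniform site $i$ and flips it with probability $\gamma_i(x)=\pi(x^i)/(\pi(x)+\pi(x^i))$. A *sweep* is the kernel $G^N$.

**Measures of Efficiency.** Let $X\sim\pi$ and $X'\sim P(X,\cdot)$. The expected jump distance (EJD) $\rho(P)$ is the mean Hamming distance between $X$ and $X'$. The Dirichlet form is
$$\mathcal E_P(\varphi)=\tfrac12\,\mathbb E\big(\varphi(X')-\varphi(X)\big)^2 .$$
It determines the spectral gap, and also the EJD, since $\rho(P)=\frac12\sum_i\mathcal E_P(x_i)$.

## 3 Main Result

### 3.1 Problem Statement

We consider $\pi(x)\propto e^{f(x)}$ on $\{-1,1\}^N$, where
$$f(x)=\langle h,x\rangle+\tfrac12x^\top Jx+\langle w,u^D(x)\rangle,\qquad u^0=x,\quad z^\ell=W_\ell u^{\ell-1},\quad u^\ell_a=\psi_a(z^\ell_a).$$
Each hidden unit $a$ has its own activation $\psi_a$, which absorbs its bias. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. For fixed $L,D\ge1$, the class $\mathcal P_{L,D}$ consists of the targets such that:

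- every layer has at most $LN$ units;
- $J$ is symmetric, and $\|J\|,\|W_\ell\|,\|h\|_\infty,\|w\|_\infty\le L$;
- every $\psi_a$ extends holomorphically to the strip $|\mathrm{Im}\,z|<1$, where $|\psi_a'|\le L$.

This allows tanh, sigmoid, softplus, Swish and GELU. A *pass* is one product of a vector with each of $J$, $W_\ell$ and $W_\ell^\top$, which is the linear algebra of one gradient evaluation.

Let $b_a(x)=\partial f/\partial u_a$ be the signal backpropagated to unit $a$. For a set of sites $S$, let $\bar x$ be $x$ with the entries in $S$ replaced by zero. Fix $\kappa\ge1$.

**Definition (stability).** Let $X\sim\pi$, and independently put each site in $S$ with probability $\varepsilon$. The target is *stable at rate $\varepsilon$* if, with probability at least $1-N^{-\kappa-2}$,
$$|z_a(y)-z_a(\bar X)|\le(\log N)^L\sqrt\varepsilon\qquad\text{and}\qquad|b_a(X)|\le(\log N)^L\tag{1}$$
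for all hidden units $a$ and all $y\in\{X\}\cup\{X^i:i\in S\}$.

The spectral bounds already give both inequalities in mean square over a layer of width $N$. Stability asks that no unit be much more sensitive than this average. It holds trivially for Bernoulli and Ising targets, and Section 3.5 proves it for dense random networks.

Throughout, $C$ denotes constants depending only on $L,D,\kappa$, and $N$ is sufficiently large.

### 3.2 Layerwise Auxiliary Proposal

The parameters are
$$n=\lceil(\kappa+5)\log_2N\rceil,\quad K_D=(\log N)^{L+2},\quad K_{\ell-1}=K_\ell^{19},\quad K=K_0,\quad\varepsilon=K^{-4}.\tag{2}$$
Let $p$ be the Taylor polynomial of degree $n$ of $\sqrt{1+t}$. For symmetric $H$ with $\|H\|\le\frac12$,
$$\|p(H)\|\le2,\qquad\|p(H)^2-I-H\|\le3\cdot2^{-n}.\tag{3}$$

**Choosing a block.** Given $x$, draw $S$ at rate $\varepsilon$ and put $\bar z=z(\bar x)$. For $y$ that agrees with $x$ outside $S$, let $\delta^\ell(y)=z^\ell(y)-\bar z^\ell$ and $e^\ell(y)=u^\ell(y)-u^\ell(\bar x)$. Then
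$$\delta^\ell=W_\ell e^{\ell-1},\qquad e^\ell=\Lambda\delta^\ell+r(\delta^\ell),\tag{4}$$
where $\Lambda=\mathrm{diag}(\psi_a'(\bar z_a))$ and $r_a(t)=\psi_a(\bar z_a+t)-\psi_a(\bar z_a)-\psi_a'(\bar z_a)t$.

The sampler carries a quadratic function $Q_\ell(e)=\langle g_\ell,e\rangle+\frac12e^\top A_\ell e$ down the network, starting from $g_D=w$ and $A_D=0$. While treating layer $\ell$ we write $k=K_\ell$ and $\sigma=k^{-9}$.

**Decoupling a layer.** Define
$$Y(\delta)=\begin{pmatrix}\Lambda\delta\\k^2r(\delta)\end{pmatrix},\qquad H=\begin{pmatrix}0&A_\ell/k^2\\A_\ell/k^2&A_\ell/k^4\end{pmatrix},$$
and draw
$$\xi^\ell\sim\mathcal N\big(p(H)Y(\delta^\ell(x)),\,I\big).\tag{5}$$
Split $p(H)\xi^\ell$ into its two halves $(\xi',\xi'')$, and put $c=g_\ell+k^2\xi''$. Up to the error in (3), the only non-quadratic terms that remain in this layer are the one-variable functions
$$V_a(t)=c_ar_a(t)-\tfrac12k^4r_a(t)^2-\tfrac12c_a\psi_a''(\bar z_a)t^2 .$$

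**Removing a unit.** Take the Taylor polynomial of degree $n$ of $s\mapsto\exp V_a(k^{-8}\arcsin s)-1$ at zero, and substitute $s=\sin(k^8t)$. This gives a trigonometric polynomial $T_a(t)$. Multiply each term of frequency $\omega$ by $e^{\omega^2\sigma^2/2}$ to obtain $\tilde T_a$.

**Lemma 3.1.** *Suppose $|c_a|\le k^4$. Then $|\tilde T_a|\le\sigma^2$ and $|T_a^{(j)}|\le\sigma^{2-j}$ on $\mathbb R$ for $j=0,1,2$. For every real $t$,*
$$q_a(\emptyset\mid t)=\frac{1-\sigma^2}{1+T_a(t)},\qquad q_a(m\mid t)=\frac{\sigma^2+\tilde T_a(m)}{1+T_a(t)}\,\mathcal N(m;t,\sigma^2)\tag{6}$$
*is a probability distribution on $\{\emptyset\}\cup\mathbb R$. On $|t|\le\sigma$, the function $V_a-\log(1+T_a)$ and its derivative are at most $2^{-n}$ in absolute value.*

Draw $m_a\sim q_a(\cdot\mid\delta_a(x))$ independently. Let $o_a=1_{\{m_a\ne\emptyset\}}$, and let $\hat m_a=m_a$ if $o_a=1$ and $\hat m_a=0$ otherwise. Put
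$$\tilde Q(\delta)=\big\langle\Lambda(g_\ell+\xi')+\sigma^{-2}\hat m,\delta\big\rangle+\tfrac12\delta^\top\Big[\Lambda(A_\ell-I)\Lambda+\mathrm{diag}\big(c_a\psi_a''(\bar z_a)-\sigma^{-2}o_a\big)\Big]\delta,\tag{7}$$
and define $Q_{\ell-1}(e)=\tilde Q(W_\ell e)$.

**Decoupling the sites.** After the last layer we have an Ising energy
$$Q(y)=\langle h,y\rangle+\tfrac12y^\top Jy+Q_0(y-\bar x),$$
with Hessian $A=J+A_0$. Put each site of $S$ in $S'$ independently with probability $K^{-8}$. Let $s^0,\dots,s^n$ have independent uniform signs on $S'$ and vanish elsewhere. Define
$$d^t_i=s^t_i(As^t)_i,\qquad U=\{i\in S':\max_t|d_i^t-d_i^0|\le1/K\},\qquad M=A_{UU}-\mathrm{diag}(d^0_U).\tag{8}$$
Draw $\xi^0\sim\mathcal N(p(M)x_U,I)$. On the states that agree with $x$ outside $U$, let
$$\nu(y)\propto\exp\Big(Q(y)-\tfrac12y_U^\top A_{UU}y_U+\langle p(M)\xi^0,y_U\rangle\Big).\tag{9}$$
The exponent is affine in $y_U$, so $\nu$ is a product distribution. Finally, let $q(y)$ be the product of the conditional densities of all the drawn $\xi^\ell$, $m_a$ and $\xi^0$, evaluated with $y$ in place of $x$.

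> **Algorithm 1: One step of LAP from $x$**
> 1. Draw $S$, and evaluate the network at $x$ and $\bar x$.
> 2. For $\ell=D,\dots,1$:
>    - draw $\xi^\ell$ from (5);
>    - if $\|c\|_\infty>K_\ell^4$, abort and return $x$;
>    - draw the $m_a$ from (6), and form $Q_{\ell-1}$ from (7).
> 3. Form $U$ and $M$ from (8), and draw $\xi^0$.
> 4. Draw $y\sim\nu$. Return $y$ with probability $1\wedge\dfrac{\pi(y)q(y)\nu(x)}{\pi(x)q(x)\nu(y)}$, and otherwise return $x$.

### 3.3 Scaling for Layerwise Auxiliary Proposal

**Theorem 3.2.** *For every target in $\mathcal P_{L,D}$, the kernel $P$ of LAP is reversible for $\pi$ and positive semidefinite. One step uses at most $C\log N$ passes and, in expectation, at most $N(\log N)^C$ other operations.*

*Suppose also that the target is stable at the rate $\varepsilon$ in (2). Then, at stationarity, a proposal is made and accepted with probability at least $1-N^{-\kappa}$, and every function $\varphi$ satisfies*
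$$\mathcal E_P(\varphi)\ \ge\ \frac{\mathcal E_{G^N}(\varphi)}{(\log N)^C}-N^{-\kappa}\|\varphi\|_\infty^2.\tag{10}$$

Stability is used only for efficiency. The chain has the correct invariant law without it.

**Corollary 3.3.** *For a stable target as in Theorem 3.2:*

1. *The EJD satisfies $\rho(P)\ge N/(\log N)^C$.*
2. *Suppose $G$ has spectral gap at least $1/(\tau N)$ with $\tau\ge1$, and the initial law satisfies $\pi_0\le B\pi$. Then*
$$\chi^2(\pi_0P^t\,\|\,\pi)\le B\exp\Big(-\frac{t}{\tau(\log N)^C}\Big)+B^2\tau(\log N)^CN^{-\kappa}.$$

*Proof.* By Lemma A.1, $\sum_i(f(x^i)-f(x))^2\le CN$ for every $x$. Hence at least half of the sites have $\gamma_i(x)\ge1/C$. By (14) below, $\mathcal E_{G^N}(x_i)\ge\mathbb E\gamma_i(X)$. Summing (10) over $\varphi=x_i$ proves the first claim.

For the second, let $\varphi_t$ be the density of $\pi_0P^t$ with respect to $\pi$, so $0\le\varphi_t\le B$. Since $P^2\preceq P$, we have $\mathrm{Var}\,\varphi_{t+1}\le\mathrm{Var}\,\varphi_t-\mathcal E_P(\varphi_t)$. Insert (10) and $\mathcal E_{G^N}(\varphi)\ge\mathrm{Var}\,\varphi/(2\tau)$, and iterate. ∎

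Thus, when the Gibbs sampler relaxes in $O(1)$ sweeps, polylogarithmically many passes give a sample from a warm start.

### 3.4 Proof of Theorem 3.2

The lemmas are proved in Appendix A, and the cost is counted in Section 4. Let the current state be $X\sim\pi$, and assume $\|\varphi\|_\infty\le1$.

Let $\Xi$ be the following record, in this order, stopped if the algorithm aborts:
$$(S,X_{S^c}),\quad\xi^D,\ m^D,\ \dots,\ \xi^1,\ m^1,\quad(S',s^0,\dots,s^n,X_{U^c}),\quad\xi^0.\tag{11}$$
Every coefficient used in a draw, and the decision to abort, is a function of earlier entries of the record. So if there is no abort, the law of $X$ given $\Xi$ is $\mu(y)\propto\pi(y)q(y)$ on the support of $\nu$, and line 4 is an M-H step for $\mu$. This proves reversibility.

The accepted flow of that step is
$$\nu(x)\nu(y)\min\Big\{\frac{\mu(x)}{\nu(x)},\frac{\mu(y)}{\nu(y)}\Big\},$$
which is a positive semidefinite matrix. Rejections and aborts only add to the diagonal. Hence $P$ is positive semidefinite.

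We next show that $\mu$ is close to $\nu$. Let $q^\ell(\delta)$ be the joint density of $\xi^\ell$ and $m^\ell$, with a free vector $\delta$ in place of $\delta^\ell(x)$.

**Lemma 3.4.** *If layer $\ell$ is completed, then $\|A_{\ell-1}\|\le K_{\ell-1}/2$. Moreover, for $\|\delta\|_\infty\le1/K$,*
$$Q_\ell\big(\Lambda\delta+r(\delta)\big)+\log q^\ell(\delta)=\tilde Q(\delta)+\mathrm{const}+E(\delta),\qquad|E|+|\nabla E|\le CN2^{-n}.$$

**Lemma 3.5.** *The algorithm aborts with probability at most $2N^{-\kappa-2}$.*

**Lemma 3.6.** *Condition on $X$ and on a completed run of lines 1–2. There is a set $U_0\subset S'$, determined by $A$ and $S'$, with the following properties.*

- *Each site of $S$ lies in $U_0$ with probability at least $K^{-8}/2$.*
- *Each indicator $1_{\{i\in U_0\}}$ is correlated with at most $4K^{12}$ of these indicators.*
- *With probability at least $1-N^{-\kappa-2}$, both $U_0\subset U$ and $\|M\|\le\frac12$.*

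Call the record *good* if there is no abort and $\|M\|\le\frac12$. Given $(S,X_{S^c})$, let $\Omega$ be the set of $y$ with $|\delta_a(y)|\le1/K$ for all hidden units $a$. Let $\Omega^\circ$ be the set of $y\in\Omega$ such that $y^i\in\Omega$ for all $i\in S$. By (1) and (2), $\mathbb P(X\notin\Omega^\circ)\le N^{-\kappa-2}$.

Lemma 3.4 controls $\mu/\nu$ only on $\Omega$, and stability says nothing directly about the proposal. An isoperimetric argument closes this gap.

**Lemma 3.7.** *For a good record, $\mathrm{TV}(\mu,\nu)\le5N\big(1-\mu(\Omega^\circ)\big)+CN2^{-n}$.*

The accepted flow from $x$ to $y$ is at least $(\mu\wedge\nu)(x)\,(\mu\wedge\nu)(y)$. This measure lies below $\mu\otimes\mu$ and has mass at least $1-2\,\mathrm{TV}(\mu,\nu)$. Averaging over $\Xi$ gives an acceptance probability of at least $1-CN^{-\kappa-1}$, and also
$$\mathcal E_P(\varphi)\ge\mathbb E\,\mathrm{Var}\big(\varphi(X)\mid\Xi\big)-CN^{-\kappa-1}.\tag{12}$$

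It remains to show that the record leaves enough variance. Let $\mu$ now be any positive distribution on a subcube. For a free site $i$, let $\Pi_i\chi=\chi-\mathbb E_\mu[\chi\mid x_{-i}]$, an orthogonal projection in $L^2(\mu)$. Put $\Pi=\sum_i\Pi_i$ and
$$\mathcal K_\mu(\varphi)=\min_\chi\Big\{\|\varphi-\chi\|_\mu^2+\sum_i\|\Pi_i\chi\|_\mu^2\Big\}=\big\langle\varphi,\Pi(I+\Pi)^{-1}\varphi\big\rangle_\mu.\tag{13}$$
The minimizer is $(I+\Pi)^{-1}\varphi$. It is bounded by $1$, because this resolvent is a Markov operator. Taking $\chi$ constant shows that $\mathcal K_\mu(\varphi)\le\mathrm{Var}_\mu\varphi\le1$.

For $\mu=\pi$ we have $G=I-\Pi/N$, and $\frac{t}{1+t}\le1-(1-t/N)^N\le\frac{2t}{1+t}$ on $[0,N]$. Therefore
$$\mathcal K_\pi\le\mathcal E_{G^N}\le2\mathcal K_\pi,\qquad\mathcal K_\pi(x_i)\ge\tfrac12\|\Pi_ix_i\|_\pi^2=\mathbb E\gamma_i(X).\tag{14}$$
The last inequality keeps only the $i$-th term of the sum in (13).

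The next two lemmas describe how $\mathcal K$ changes when sites are revealed and when a noisy observation is made.

**Lemma 3.8.** *Let $X\sim\mu$, and let $U$ be an independent random set of free sites. Suppose each free site lies in $U$ with probability at least $\theta$, and each indicator is correlated with at most $d\ge1$ of the indicators, itself included. Then*
$$\mathcal K_\mu(\varphi)\le\frac{2d}\theta\,\mathbb E\,\mathcal K_{\mu(\cdot\mid X_{U^c})}(\varphi).$$
*For fixed $U$, the average of $\mathcal K_{\mu(\cdot\mid X_{U^c})}(\varphi)$ is increasing in $U$.*

**Lemma 3.9.** *Let $X\sim\mu$ and $\xi\sim q(\cdot\mid X)$, where the laws $q(\cdot\mid x)$ are mutually absolutely continuous. Suppose that for every $x$ in a set $\Omega^\circ$, the ratios $\lambda_i=q(\xi\mid x^i)/q(\xi\mid x)$ have a covariance matrix of norm at most $F$ under $q(\cdot\mid x)$. Then*
$$\mathcal K_\mu(\varphi)\le(4+2F)\,\mathbb E\,\mathcal K_{\mu(\cdot\mid\xi)}(\varphi)+2N\big(1-\mu(\Omega^\circ)\big).$$

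**Lemma 3.10.** *Given the earlier entries of the record, each observation $\xi^\ell$ and $m^\ell$, for $1\le\ell\le D$, satisfies the hypothesis of Lemma 3.9 on $\Omega^\circ$ with $F\le K$. So does $\xi^0$ when $\|M\|\le\frac12$.*

Reveal the $2D+3$ entries of (11) one at a time, and let $\mathcal K_j$ be the expectation of $\mathcal K(\varphi)$ for the posterior after $j$ entries. Then
$$\mathcal K_j\le K^C\big(\mathcal K_{j+1}+N^{-\kappa-1}\big).$$
For the first entry, this is Lemma 3.8 with $\theta=\varepsilon$ and $d=1$. For the entry containing $X_{U^c}$, apply Lemma 3.8 to $U_0$, and then use Lemma 3.6 and monotonicity. For the other entries, use Lemmas 3.9 and 3.10. On the exceptional event of Lemma 3.6 we use $\mathcal K\le1$, and after an abort the posterior does not change.

Consequently $\mathcal K_\pi(\varphi)\le K^C\big(\mathbb E\,\mathrm{Var}(\varphi\mid\Xi)+N^{-\kappa-1}\big)$. Since $K$ is a fixed power of $\log N$, (12) and (14) give (10). ∎

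### 3.5 Scaling for Dense Random Networks

Stability concerns samples from $\pi$, which depend on the weights. The next theorem shows that this dependence is harmless for Gaussian weights.

**Theorem 3.11.** *Let $L\ge D+2$, and let $W_1,\dots,W_D$ be $N\times N$ matrices with independent $\mathcal N(0,1/N)$ entries. Fix $h,J,w$ and the activations as in Section 3.1, with $|\psi_a(0)|\le L$. Assume one of the following:*

1. *$|\psi_a|\le L$ on $\mathbb R$ for all $a$;*
2. *$\|w\|_\infty$ is below a positive constant depending only on $L$ and $D$.*

*Then, for any given $\varepsilon\in[1/N,1]$, with probability $1-o(1)$ the target belongs to $\mathcal P_{L,D}$ and is stable at rate $\varepsilon$.*

Since $L$ is arbitrary, the first case covers every fixed temperature. The second covers Swish, GELU and softplus at high temperature.

## 4 Computational Cost

We count exact real operations and scalar random draws. We assume that $n$ Taylor coefficients of an activation can be computed in $\mathrm{poly}(n)$ operations, as they can for the activations listed above.

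The matrices $A_\ell$ are never formed. By (7), a product with $A_{\ell-1}$ needs one product with each of $W_\ell$, $A_\ell$ and $W_\ell^\top$, plus $O(N)$ operations. So it costs at most one pass. A product with $p(H)$ or $p(M)$ costs $O(n)$ passes, and so do the probes in (8). A step, including the evaluation of $q(y)$, uses $O(D)$ such products.

Each $T_a$ is obtained by composing power series of length $n$. To sample from (6), return $\emptyset$ with probability $(1-\sigma^2)/(1+\sigma^2)$. Otherwise draw $m\sim\mathcal N(t,\sigma^2)$ and return it with probability $(\sigma^2+\tilde T_a(m))/(2\sigma^2)$. If nothing was returned, start again. The expected number of trials is at most $2$. This proves the cost bounds in Theorem 3.2.

## 5 Related Work

Gradient based proposals for discrete spaces have developed quickly since Zanella (2020). They include the samplers of Grathwohl et al. (2021) and Sun et al. (2021), and the discrete Langevin proposals of Zhang et al. (2022), whose contraction is studied by Gissler et al. (2026). Barboni et al. (2026) construct Hamiltonian dynamics on discrete spaces and obtain ballistic scaling limits. The closest scaling result is the $N^{2/3}$ law of Sun, Dai and Schuurmans (2022). These methods use only values, gradients or flip ratios of the energy. LAP also uses its layers, so our theorem does not improve on them within that oracle model.

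Removing a quadratic interaction with a Gaussian variable is the Hubbard-Stratonovich transformation (Hubbard, 1959). It has been used for discrete sampling by Martens and Sutskever (2010), Zhang et al. (2012), Rhodes and Gutmann (2022) and Kabashima (2026). Gaussian mixture representations of particular likelihoods are also classical (Frühwirth-Schnatter and Wagner, 2006; Polson et al., 2013). The silent state in (6) resembles an absent bond in the coupling of Edwards and Sokal (1988), and the probes in (8) are the diagonal estimator of Bekas et al. (2007). Piccioli et al. (2024) obtain a layerwise Gibbs sampler for network weights by adding noise to the model at every layer. Our construction leaves the target unchanged, and controls the information revealed about each site through all the layers.

A separate literature reduces the parallel depth of Gibbs sampling. It covers Dobrushin type conditions (Liu and Yin, 2022), Ising models with a spectral condition (Chen et al., 2025) and $p$-spin models (Lee, 2023; Anari et al., 2026). In those explicit models a sequential sweep already costs about as much arithmetic as one gradient, which is not the case for a deep network. Lemma 3.8 is a resolvent variant of Lee's theorem that resampling a random block speeds up the Gibbs sampler in proportion to the block size.

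## 6 Discussion

We have shown that exact sampling from a stable deep EBM can proceed at scale $N/\mathrm{polylog}(N)$ per pass. The gain applies to all bounded observables, and it holds whether or not the target has a phase transition.

The result has several limits. The power of $\log N$ grows exponentially with the depth, so the parameters in (2) are not practical, and we report no experiments. Stability excludes units that depend strongly on a single input, as in a convolution on raw pixels, and we have not proved it for trained networks. Analyticity excludes ReLU. The mixing bound needs a warm start. It would be useful to remove these restrictions, and to learn whether a version with moderate parameters is competitive for training EBMs.

## A Complete Proof

Cauchy's estimate gives $|\psi_a''|\le L$ on $\mathbb R$. Hence $|r_a(t)|\le Lt^2/2$ and $|r_a'(t)|\le L|t|$ for real $t$. At every layer, $n=o(k)$ and $K\ge k^{19}$. The symbol $\circ$ denotes the entrywise product.

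### A.1 A Bound on Single Flips

**Lemma A.1.** *For every $x$ and $\ell$, the matrix $\Delta^\ell$ with columns $z^\ell(x^i)-z^\ell(x)$ has norm at most $C$. So do $\Delta^\ell\circ\Delta^\ell$ and the matrix with columns $u^\ell(x^i)-u^\ell(x)$.*

*Proof.* We have $\Delta^1=-2W_1\mathrm{diag}(x)$. Suppose $\|\Delta^\ell\|\le C$. Every row and column of $\Delta^\ell\circ\Delta^\ell$ sums to at most $\|\Delta^\ell\|^2$, so its norm is at most $\|\Delta^\ell\|^2$. The matrix of differences of $u^\ell$ is $\mathrm{diag}(\psi_a'(z_a(x)))\Delta^\ell$, plus a matrix whose entries are bounded by those of $\frac L2\Delta^\ell\circ\Delta^\ell$. It therefore has bounded norm. Multiplying it by $W_{\ell+1}$ gives $\Delta^{\ell+1}$. ∎

### A.2 Proof for Lemma 3.1

On the complex unit disc, $|r_a|\le2L$, so $|V_a|\le Ck^4$. Since $V_a$ vanishes to third order at zero, $|V_a(t)|\le Ck^4|t|^3$.

For $|s|<1$ we have $|\arcsin s|\le\pi/2$. Thus $\exp V_a(k^{-8}\arcsin s)-1$ is holomorphic and bounded by $Ck^{-20}$ there, and each of its Taylor coefficients obeys the same bound.

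The Fourier coefficients of $\sin^j(k^8t)$ have total modulus $1$. So those of $T_a$ have total modulus at most $Cnk^{-20}\le\sigma^2/2$, and its frequencies are at most $nk^8\le1/\sigma$. Passing to $\tilde T_a$ multiplies each coefficient by at most $e^{1/2}$. This gives the stated bounds. By construction, $\int\tilde T_a(m)\mathcal N(m;t,\sigma^2)\,dm=T_a(t)$. Hence (6) is nonnegative and has total mass one.

For complex $|t|\le k^{-8}/4$ we have $|\sin(k^8t)|\le\frac12$. The Taylor remainder then gives $|1+T_a-e^{V_a}|\le Ck^{-20}2^{-n}$, and the same bound holds for $V_a-\log(1+T_a)$. Cauchy's estimate bounds the derivative on $|t|\le\sigma$ by $Ck^{-12}2^{-n}$. ∎

### A.3 Proof for Lemma 3.4

By induction, $\|A_\ell\|\le k$, so $\|H\|\le2/k\le\frac12$. The Hessian in (7) has norm at most $Ck^{18}$, so $\|A_{\ell-1}\|\le k^{19}/2$.

Write $v=\Lambda\delta$ and $r=r(\delta)$. The definition of $H$ gives
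$$Q_\ell(v+r)=\langle g_\ell,v+r\rangle+\tfrac12v^\top A_\ell v+\tfrac12Y^\top HY.$$
The log density of $\xi^\ell$ is $\langle p(H)\xi^\ell,Y\rangle-\frac12|p(H)Y|^2$, up to a constant. The sum of these two expressions is
$$\langle g_\ell+\xi',v\rangle+\tfrac12v^\top(A_\ell-I)v+\sum_a\Big(\tfrac12c_a\psi_a''(\bar z_a)\delta_a^2+V_a(\delta_a)\Big)+\tfrac12Y^\top\big(I+H-p(H)^2\big)Y.$$
By (6),
$$\log q_a(m_a\mid\delta_a)=\sigma^{-2}\hat m_a\delta_a-\tfrac12\sigma^{-2}o_a\delta_a^2-\log(1+T_a(\delta_a))+\mathrm{const}.$$
Adding these terms gives the claimed identity, with
$$E(\delta)=\tfrac12Y^\top\big(I+H-p(H)^2\big)Y+\sum_a\big(V_a-\log(1+T_a)\big)(\delta_a).$$
For $\|\delta\|_\infty\le1/K$ we have $|Y|\le C\sqrt N$ and $\|\partial Y/\partial\delta\|\le C$. The bounds on $E$ follow from (3) and Lemma 3.1. ∎

### A.4 Proof for Lemma 3.5

Fix $(x,S)$ satisfying (1). Let $\beta^\ell=\nabla Q_\ell(e^\ell(x))$, so that $\beta^D=w=b^D$. Differentiating the identity of Lemma 3.4 at $\delta^\ell(x)$ gives
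$$\beta^{\ell-1}=W_\ell^\top\Big[\psi'(z^\ell(x))\circ\beta^\ell+\nabla\log q^\ell-\nabla E\Big].$$
The signals $b^\ell(x)$ satisfy the same recursion without the last two terms. Hence
$$\beta^\ell-b^\ell(x)=\sum_{j>\ell}B_{\ell j}\nabla\log q^j+\text{a vector of norm at most }1,\tag{15}$$
where the matrices $B_{\ell j}$ depend only on $x$ and have norm at most $C$.

The vector $\nabla\log q^j$ has two parts. The part from $\xi^j$ is, given earlier draws, a centered Gaussian whose covariance has norm at most $C$. The part from $m^j$ has conditionally independent coordinates
$$o_a\,\frac{\hat m_a-\delta_a}{\sigma^2}-\frac{T_a'(\delta_a)}{1+T_a(\delta_a)},\qquad\sigma=K_j^{-9}.$$
These are centered, since they are derivatives of a log density. They are sub-Gaussian with parameter $C/\sigma$, since $q_a(m\mid t)\le\mathcal N(m;t,\sigma^2)$. Parts that are never drawn are set to zero.

Put $k=K_\ell$, so that $CK_j^9\le k$ for $j>\ell$. Outside an event of probability $CNe^{-n}$, every coordinate of (15) is at most $Ck\sqrt n$ in absolute value.

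Now write $\xi^\ell=p(H)Y+\zeta$ with $\zeta$ standard Gaussian. By (3), up to a vector of norm at most $1$,
$$c=\beta^\ell+k^4r(\delta^\ell(x))+k^2\big(p(H)\zeta\big)''.$$
The entries of the middle term are at most $1$. Outside a further event of probability $CNe^{-n}$, we obtain
$$\|c\|_\infty\le(\log N)^L+Ck^2\sqrt n\le k^4 .$$
A union bound over the layers, together with the failure probability of (1), finishes the proof. ∎

### A.5 Proof for Lemma 3.6

We use the following consequence of Tropp (2008, Theorem 1.1). Let $B$ be a symmetric matrix of size at most $N$ with zero diagonal, and let $S'$ contain each index independently with probability $\theta$. For $n\ge2\log N$ and an absolute constant $C$,
$$\big(\mathbb E\|B_{S'S'}\|^n\big)^{1/n}\le C\Big(n\max_{i,j}|B_{ij}|+\sqrt{\theta n}\,\|B\|\Big).\tag{16}$$
By Lemma 3.4, $\|A\|\le K$. We restrict $A$ to $S$.

*The norm of $M$.* Condition on $S'$ and $s^0$, and fix $i\in S'$. There are two cases in which each further probe passes the test in (8) with probability at most $\frac12$:

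- $|d_i^0-A_{ii}|>1/K$, because $d_i^t-A_{ii}$ is symmetric about zero;
- $|A_{ij}|>1/K$ for some $j\in S'\setminus\{i\}$, because flipping $s_j^t$ changes $d_i^t$ by more than $2/K$.

With probability at least $1-N2^{-n}$, neither case occurs for any $i\in U$.

Let $B$ be $A$ with its diagonal, and all entries larger than $1/K$ in modulus, set to zero. On the event above, $\|M\|\le\|B_{S'S'}\|+1/K$. The large entries of a row of $A$ have absolute sum at most $K^3$, so $\|B\|\le3K^3$. By (16) with $\theta=K^{-8}$ and Markov's inequality, $\|B_{S'S'}\|\le Cn/K\le\frac14$ with probability at least $1-e^{-n}$.

*The set $U_0$.* Call $i\ne j$ neighbors if $|A_{ij}|>K^{-2}$. Each site has at most $K^6$ neighbors. Let $U_0$ consist of the sites of $S'$ with no neighbor in $S'$. Then $\mathbb P(i\in U_0)\ge K^{-8}(1-K^{-2})$. Indicators of sites at graph distance greater than two are independent, which gives the second property.

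For $i\in U_0$, the difference $d_i^t-A_{ii}$ is, up to sign, the sum of $A_{ij}s_j^t$ over the non-neighbors $j\neq i$. Without conditioning on $S'$, this sum has independent centered terms of size at most $K^{-2}$, and variance at most $K^{-6}$. By Bernstein's inequality, it exceeds $1/(2K)$ in modulus with probability at most $2e^{-K/C}$. A union bound over $i$ and $t$ gives $U_0\subset U$. The total failure probability is below $N^{-\kappa-2}$. ∎

### A.6 Proof for Lemma 3.7

We work on the support of $\nu$. Sum the identities of Lemma 3.4 over the layers, using (4). For $y\in\Omega$,
$$f(y)+\sum_{\ell=1}^D\log q^\ell(\delta^\ell(y))=Q(y)+\mathrm{const}+O(N2^{-n}).$$
The log density of $\xi^0$ adds $\langle p(M)\xi^0,y_U\rangle-\frac12|p(M)y_U|^2$. By (3) and $y_i^2=1$, the last term equals $-\frac12y_U^\top A_{UU}y_U+\mathrm{const}+O(N2^{-n})$. Comparing with (9), the ratio $\mu/\nu$ is constant on $\Omega$ up to a factor $1+O(N2^{-n})$.

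Let $\eta=1-\mu(\Omega^\circ)$. We may assume $\eta\le\frac12$. Let $\partial\Omega$ be the set of $y\in\Omega$ with $y^i\notin\Omega$ for some $i\in U$, so that $\mu(\partial\Omega)\le\eta$. The Efron-Stein inequality for the product distribution $\nu$ gives
$$\nu(\Omega)\,\nu(\Omega^c)\le N\nu(\partial\Omega).$$
Therefore
$$\nu(\Omega^c)\le N\frac{\nu(\partial\Omega)}{\nu(\Omega)}\le2N\frac{\mu(\partial\Omega)}{\mu(\Omega)}\le4N\eta.$$
Finally, $\mathrm{TV}(\mu,\nu)\le\mu(\Omega^c)+\nu(\Omega^c)+\mathrm{TV}\big(\mu(\cdot\mid\Omega),\nu(\cdot\mid\Omega)\big)$, which gives the claim. ∎

### A.7 Proof for Lemma 3.8

For fixed $U$, the minimization in (13) can be done separately for each value of $x_{U^c}$. So the average of $\mathcal K_{\mu(\cdot\mid X_{U^c})}(\varphi)$ equals
$$\mathcal K^U=\min_{\chi'}\Big\{\|\varphi-\chi'\|_\mu^2+\sum_{i\in U}\|\Pi_i\chi'\|_\mu^2\Big\},$$
which is increasing in $U$.

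Let $\chi=(I+\Pi)^{-1}\varphi$, $t_i=1_{\{i\in U\}}/\mathbb P(i\in U)$ and $Z=\sum_it_i\Pi_i\chi$. For every $\chi'$,
$$\langle\varphi,Z\rangle_\mu=\langle\varphi-\chi',Z\rangle_\mu+\sum_{i\in U}\langle\Pi_i\chi',t_i\Pi_i\chi\rangle_\mu.$$
The mean of the left side is $\langle\varphi,\Pi\chi\rangle_\mu=\mathcal K_\mu(\varphi)$. By the Cauchy-Schwarz inequality,
$$\mathcal K_\mu(\varphi)^2\le\mathbb E\mathcal K^U\cdot\mathbb E\Big[\|Z\|_\mu^2+\sum_it_i^2\|\Pi_i\chi\|_\mu^2\Big].$$
We have $\mathbb Et_i^2\le1/\theta$, so the covariance matrix of the $t_i$ has norm at most $d/\theta$. The last factor is therefore at most
$$\|\Pi\chi\|_\mu^2+\frac{d+1}\theta\sum_i\|\Pi_i\chi\|_\mu^2\le\frac{2d}\theta\,\mathcal K_\mu(\varphi),$$
where we used $\Pi\chi=\varphi-\chi$. ∎

### A.8 Proof for Lemma 3.9

Let $\gamma_i$ and $\gamma_i^\xi$ be the Gibbs flip probabilities for $\mu$ and $\mu(\cdot\mid\xi)$. Write $\partial_i\chi(x)=\chi(x^i)-\chi(x)$. Then
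$$\|\Pi_i\chi\|_\mu^2=\tfrac12\mathbb E_\mu\big[\gamma_i(\partial_i\chi)^2\big],\qquad\gamma_i^\xi(x)=\frac{\mu(x^i)\lambda_i}{\mu(x)+\mu(x^i)\lambda_i}\ge\gamma_i(x)\frac{\lambda_i}{1+\lambda_i}.$$

Let $\chi_\xi$ be the minimizer in (13) for $\mu(\cdot\mid\xi)$. Put $\chi(x)=\mathbb E_x\chi_\xi(x)$, where $\mathbb E_x$ averages over $\xi\sim q(\cdot\mid x)$. Jensen's inequality gives $\|\varphi-\chi\|_\mu^2\le\mathbb E(\varphi-\chi_\xi)^2$. Also,
$$\partial_i\chi(x)=\mathbb E_x\big[(\lambda_i-1)(\chi_\xi(x)-\varphi(x))\big]+\mathbb E_x\big[\lambda_i\,\partial_i\chi_\xi(x)\big].$$
Let $x\in\Omega^\circ$. By the covariance bound, the squares of the first terms sum over $i$ to at most $F\,\mathbb E_x(\chi_\xi-\varphi)^2$. For the second terms, the Cauchy-Schwarz inequality gives
$$\gamma_i\big(\mathbb E_x[\lambda_i\partial_i\chi_\xi]\big)^2\le\mathbb E_x[\lambda_i(1+\lambda_i)]\;\mathbb E_x\Big[\frac{\gamma_i\lambda_i}{1+\lambda_i}(\partial_i\chi_\xi)^2\Big]\le(2+F)\,\mathbb E_x\big[\gamma_i^\xi(\partial_i\chi_\xi)^2\big].$$
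For $x\notin\Omega^\circ$, use $|\partial_i\chi|\le2$. Inserting this $\chi$ in (13) proves the lemma. ∎

### A.9 Proof for Lemma 3.10

For a positive semidefinite matrix $\Gamma$, Schur's inequality gives $\|\Gamma^{\circ j}\|\le\|\Gamma\|(\max_i\Gamma_{ii})^{j-1}$. Hence
$$\Big\|\sum_{j\ge1}\Gamma^{\circ j}/j!\Big\|\le\|\Gamma\|\exp\big(\max_i\Gamma_{ii}\big).\tag{17}$$
Fix $x\in\Omega^\circ$, and let $\Delta$ be $\Delta^\ell$ restricted to the columns in $S$.

*Gaussian observations.* Here $\mathrm{Cov}(\lambda_i,\lambda_j)=e^{\Gamma_{ij}}-1$, where $\Gamma$ is the Gram matrix of the changes of the mean under single flips. For $\xi^0$, (3) gives $\|\Gamma\|\le16$.

For $\xi^\ell$, the changes are $p(H)\big[Y(\delta^\ell(x^i))-Y(\delta^\ell(x))\big]$. By Lemma A.1 and (4), $\|\Gamma\|\le Ck^4$. Both $x$ and $x^i$ lie in $\Omega$, so $r_a$ changes by at most $L|\Delta_{ai}|/K$. Hence $\Gamma_{ii}\le C$. By (17), $F\le Ck^4\le K$.

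*Mixture observations.* Put $\lambda_a(t)=q_a(m_a\mid\delta_a+t)/q_a(m_a\mid\delta_a)$, and let $\|\cdot\|_a$ be the $L^2$ norm under $q_a(\cdot\mid\delta_a)$. This ratio is $(1+T_a(\delta_a))/(1+T_a(\delta_a+t))$, multiplied by a Gaussian likelihood ratio when $m_a\ne\emptyset$.

Let $|t|\le\sigma$ and $j\in\{1,2\}$. By Lemma 3.1, the $j$-th derivative of the first factor is at most $C\sigma^{2-j}$. The $j$-th derivative of the Gaussian ratio has $L^2$ norm at most $C\sigma^{-j}$ under $\mathcal N(\delta_a,\sigma^2)$. Since $q_a(m\mid\delta_a)\le4\sigma^2\mathcal N(m;\delta_a,\sigma^2)$, we obtain
$$\|\lambda_a'(t)\|_a\le C,\qquad\|\lambda_a''(t)\|_a\le C/\sigma.$$
In the first bound, the rarity of the observations cancels their high precision.

Let $\Gamma^a$ be the Gram matrix of the functions $\lambda_a(\Delta_{ai})-1$, for $i\in S$, and let $\Gamma=\sum_a\Gamma^a$. We have $|\Delta_{ai}|\le2/K\le\sigma$. So $\Gamma_{ii}\le C\sum_a\Delta_{ai}^2\le C$. Expanding $\lambda_a$ to first order and using Lemma A.1,
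$$\|\Gamma\|\le C\|\Delta\|^2+C\sigma^{-2}\|\Delta\circ\Delta\|^2\le Ck^{18}.$$
By independence over the units, $\mathrm{Cov}(\lambda_i,\lambda_j)=\prod_a(1+\Gamma^a_{ij})-1$. Expand the product. By the Schur product theorem, this matrix is at most $\sum_{j\ge1}\Gamma^{\circ j}/j!$ in the positive semidefinite order. By (17), $F\le Ck^{18}\le K$. ∎

### A.10 Proof for Theorem 3.11

The event $\mathcal W$ that $\|W_\ell\|\le3$ for all $\ell$ has probability $1-o(1)$. On it, the target belongs to $\mathcal P_{L,D}$. We prove stability by a cavity argument. Write $\bar w=\|w\|_\infty$.

*Removing one unit.* Fix a unit $a$ in layer $\ell$. Let $v_{\rm in}$ be its row of $W_\ell$ and, if $\ell<D$, let $v_{\rm out}$ be its column of $W_{\ell+1}$. Condition on all the other weights. We may assume that the matrices with this row and column set to zero have norm at most $3$, since otherwise $\mathcal W$ fails. Let $f^*$ and $\pi^*$ be the energy and the target with $u_a$ replaced by zero. They do not depend on $v_{\rm in}$ or $v_{\rm out}$. Put $\Psi=f-f^*$.

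For $\ell<D$, write the network output as $\Phi(z^{\ell+1})$, where $z^{\ell+1}=z^*+u_av_{\rm out}$. At every argument of $\Phi$, the backward signals of each layer have Euclidean norm at most $C\bar w\sqrt N$. The Hessian of $\Phi$ is
$$\sum_{j>\ell}\Big(\frac{\partial z^j}{\partial z^{\ell+1}}\Big)^{\!\top}\mathrm{diag}\big(b^j\circ\psi''(z^j)\big)\,\frac{\partial z^j}{\partial z^{\ell+1}}.$$
Hence $|\nabla\Phi|\le C\bar w\sqrt N$ and $|\mathrm{tr}\,\nabla^2\Phi|\le C\bar wN$ everywhere.

Fix $x$ and $v_{\rm in}$. By the heat equation, $\Psi(x)=\Phi(z^*+u_av_{\rm out})-\Phi(z^*)$ has mean at most $C\bar wu_a^2$ in absolute value. It is also $C\bar w|u_a|$-Lipschitz in the standard Gaussian vector $\sqrt Nv_{\rm out}$. For $\ell=D$ we simply have $|\Psi|\le\bar w|u_a|$. Gaussian concentration now gives, for every $x$,
$$\mathbb Ee^{\pm4\Psi(x)}\le\mathbb E\exp\big(C\bar w(1+u_a^2)\big)\le C.\tag{18}$$
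In case 1 the last step holds because $u_a$ is bounded. In case 2 it holds because $|u_a|\le L+L|z_a|$, the variable $z_a(x)$ is a centered Gaussian of variance at most $C$, and $\bar w$ is small.

By Jensen's inequality,
$$\pi(x)\le\pi^*(x)\,e^{\Psi(x)}\sum_{x'}\pi^*(x')e^{-\Psi(x')}.$$
Suppose that events $\mathcal B_x$ each have conditional probability at most $\eta$. Hölder's inequality and (18) then give
$$\mathbb E\sum_x\pi(x)1_{\mathcal B_x}\le C\sqrt\eta.\tag{19}$$

*Gaussian quantities.* For fixed $x$ and $S$, the following are conditionally centered Gaussian variables:

- $z_a(x)$ and, if $\ell<D$, $\langle v_{\rm out},\nabla\Phi(z^*)\rangle$, with variance at most $C$;
- $z_a(y)-z_a(\bar x)=\langle v_{\rm in},u^{\ell-1}(y)-u^{\ell-1}(\bar x)\rangle$ for $y\in\{x\}\cup\{x^i:i\in S\}$, with variance at most $C|S|/N$.

Apply (19) and take a union bound over $a$. Outside an event of probability $e^{-(\log N)^2/C}$, jointly over the weights, $X\sim\pi$ and $S$, the following holds on $\mathcal W$. The variables of the first kind are at most $C\log N$ in absolute value, and those of the second kind are at most $C\log N\sqrt{|S|/N}$. By a Chernoff bound we may also assume $|S|\le\varepsilon N(\log N)^2$. Since $L\ge3$, this gives the first inequality in (1).

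*Backward signals.* For $\ell<D$ we have $b_a=\langle v_{\rm out},\nabla\Phi(z^{\ell+1})\rangle$. Compare the backward passes at $z^{\ell+1}$ and at $z^*$, marking the latter by stars:
$$\psi'(z^j)\circ b^j-\psi'(z^{*j})\circ b^{*j}=\big(\psi'(z^j)-\psi'(z^{*j})\big)\circ b^j+\psi'(z^{*j})\circ(b^j-b^{*j}).$$
Induction from the top layer gives
$$|\nabla\Phi(z^{\ell+1})-\nabla\Phi(z^*)|\le C\,|z^{\ell+1}-z^*|\max_{j>\ell}\|b^j\|_\infty.$$
On the event above, $|v_{\rm out}|\le3$ and $|u_a|\le C\log N$. Therefore
$$\|b^\ell\|_\infty\le C\log N\Big(1+\max_{j>\ell}\|b^j\|_\infty\Big).$$
Starting from $b^D=w$, all signals are at most $C(\log N)^{D-1}\le(\log N)^L$. This is the second inequality in (1).

By Markov's inequality, with probability $1-o(1)$ over the weights, (1) fails with conditional probability at most $N^{-\kappa-2}$. ∎
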